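# A Sharp Exact-Fitting Law for $L^1$ Data Fitting with Isotropic Concave Regularization in the Continuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rotation-invariant continuum form of the cost functions that combine $\ell_1$ data fitting with concave regularization of scalar images. The potential $\varphi$ is $C^2$, increasing and strictly concave, with $\varphi'(0)=1$ and $\varphi''\ge\varphi''(0)=-\kappa$. For denoising, in every dimension and for arbitrary integrable data $v$, we prove that each local minimizer $u$ has no Cantor part and obeys
$$2\beta\kappa|\nabla u|+y^2\le 1\quad\text{a.e.}$$
Here $\beta$ is the regularization parameter and $y\in\operatorname{Sign}(u-v)$ is the dual variable of the data term. Hence at almost every point either $u=v$ or $\nabla u=0$, and no slope exceeds $1/(2\beta\kappa)$. The inequality is sharp: for piecewise smooth data with a piecewise $C^1$ dual field, its strict form and the first-order conditions make $v$ a strict local minimizer. If the image is observed through a compact operator, every local minimizer is a pure jump function. For finitely many measurements and free boundary values, the number of gray levels exceeds the number of exactly fitted measurements by at most one.

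**Keywords:** Calibrations, Concave regularization, Exact data fitting, Functions of bounded variation, Image recovery, $L^1$ data fitting, Properties of minimizers

## 1 Introduction

Suppose that an image $u$ on a domain $\Omega\subset\mathbb R^d$ is to be recovered from perturbed observations $v$ of $Au$. The linear operator $A$ may be the identity, a mask, a blur or a finite list of measurements. We consider the minimizers of
$$\mathcal F(u)=\|Au-v\|_1+\beta\Phi(u),\qquad \beta>0, \tag{1}$$
where
$$\Phi(u)=|\widetilde Du|(\Omega)+\int_{J_u}\varphi(|[u]|)\,d\mathcal H^{d-1}. \tag{2}$$
Here $u$ has bounded variation, $J_u$ is its jump set, $[u]$ is the jump, and $\widetilde Du$ is the part of the derivative that is not carried by jumps. The potential $\varphi$ is concave with $\varphi'(0)=1$. On images that are constant on pixels, $\Phi$ is a multiple of the usual concave penalty on first-order differences. The first term in (2) makes $\Phi$ lower semicontinuous [2, Theorem 5.4].

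Nonsmooth data terms can fit part of the data exactly [14]. For $\varphi(t)=t$ and $A=I$, (1) is the $L^1$-TV model, whose geometry is described in [8, 10]. Nikolova, Ng and Tam [15] combined $\ell_1$ fitting with strictly concave potentials. For scalar difference operators they proved that each pixel of a local minimizer enters an exactly fitted data equation or a vanishing difference. For the isotropic gradient, used in their MRI and deblurring experiments, their proof needs extra assumptions on the unknown minimizer [15, Lemma 5]. Example 1 below shows that on a grid these assumptions cannot simply be dropped. The result of [15] also leaves open which parts of the data can be fitted.

In the continuum, the regularizer (2) has been studied with a quadratic data term in [11, 12]. Those works obtain piecewise constant minimizers in dimension one, and [11] asks what happens in higher dimensions. For related fracture energies with a strictly convex bulk term, gradient bounds are known in dimension one [5], and for smooth local minimizers in any dimension [9]. Blake and Zisserman [3] observed that the weak string breaks on steep ramps. We know of no earlier exact fitting theorem for (1).

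In this paper we prove such a theorem in every dimension, with no assumption on the minimizer beyond bounded variation (Section 2). For $A=I$ it is the single inequality $2\beta\kappa|\nabla u|+y^2\le1$, where $\kappa=-\varphi''(0)$ and $y$ is the dual variable of the data term. Where $u\ne v$ one has $|y|=1$, so $\nabla u=0$. Where $u$ is smooth and noncritical, $y=\beta H$, with $H$ the sum of the principal curvatures of the level set, and the inequality reads
$$2\beta\kappa|\nabla u|+\beta^2H^2\le1. \tag{3}$$
Thus slope and curvature share one budget. We then prove a converse for piecewise smooth data, which shows that both terms in (3) are exact (Section 3). Compact operators and finitely many measurements are treated in Section 4. Section 5 contains concluding remarks.

The proof replaces $u$ by a randomly shifted quantization, a device familiar from dithering [13]. The main difficulty is to do this locally in space when nothing is known about the level sets of $u$. We overcome it by showing that the dual field is unique outside the plateaus of $u$.

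## 2 Properties of the Local Minimizers

The set $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded connected Lipschitz domain. We use the notation of [2]. In particular,
$$Du=\widetilde Du+[u]\,\nu_u\,\mathcal H^{d-1}\llcorner J_u,\qquad \widetilde Du=\nabla u\,dx+D^cu,$$
where $D^cu$ is the Cantor part. We call $u$ a *pure jump function* if $\widetilde Du=0$. We put $\operatorname{Sign}(r)=\{r/|r|\}$ for $r\neq0$ and $\operatorname{Sign}(0)=[-1,1]$. The following assumptions hold throughout.

**H1** $\varphi\in C^2([0,\infty))$, $\varphi(0)=0$, $\varphi'(0)=1$, $\varphi'>0$, and $-\kappa\le\varphi''<0$, where $\kappa=-\varphi''(0)$.

**H2** $A:L^1(\Omega)\to L^1(\Sigma)$ is bounded and linear, where $\Sigma$ is a $\sigma$-finite measure space, and $v\in L^1(\Sigma)$.

All potentials in [15, Table 1] satisfy H1 once $\varphi(0)$ is subtracted and the factor $\varphi'(0)$ is moved into $\beta$. This does not change the product $\beta|\varphi''(0)|$.

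Let $\mathcal V$ be the space of bounded functions in $BV(\Omega)$ with compact support in $\Omega$.

**Definition 1** A function $u\in BV(\Omega)$ is a *local minimizer* if there is $\varepsilon_0>0$ such that $\mathcal F(u)\le\mathcal F(u+\psi)$ for all $\psi\in\mathcal V$ with $\|\psi\|_\infty\le\varepsilon_0$.

This includes global minimizers and local minimizers for the $L^1$ or $L^\infty$ distance, with or without prescribed boundary values. For $A=I$ and bounded data, global minimizers exist [11, Theorem 2.1].

### 2.1 Motivation

**Example 1 (the grid)** Consider the discrete cost in which $\varphi$ is applied to the Euclidean norm of the forward difference gradient. Let $v[i,j]=i+2j$ be observed at all pixels except one interior pixel, and let $(2+\sqrt2)\beta<1$. The regularizer is $(2+\sqrt2)$-Lipschitz in each pixel, so every minimizer fits all observed pixels.

Three gradients involve the missing pixel. One has components that differ by $1$, and each of the other two has a component equal to $1$ or $2$. None of them vanishes, so the missing pixel enters neither type of equation.

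**Example 2 (a ramp)** Let $d=1$ and $A=I$, and let $u=v$ be affine with slope $c>0$ on an interval. Replace a piece that rises by $\delta$ with a centered step. The data term increases by $\delta^2/(4c)$, while $\beta\Phi$ decreases by $\beta(\delta-\varphi(\delta))\sim\beta\kappa\delta^2/2$. The step is preferable when $2\beta\kappa c>1$.

In higher dimensions, quantizing $u$ with step $\delta$ gains an amount of order $\delta$. A spatial cutoff creates an additional gradient of the same order. Its cost cannot be linearized where $\nabla u=0$, and a $BV$ function can have zero gradient on a large set on which it takes a continuum of values. Proposition 1 and Lemma 4 deal with this set.

### 2.2 Preliminary results

In Subsections 2.2 and 2.3, $u$ is a fixed local minimizer. Put $E_t=\{u>t\}$ and
$$\mathcal P=\{t\in\mathbb R:\ |\{u=t\}|>0\},\qquad \Omega_*=\{x\in\Omega:\ u(x)\notin\mathcal P\}.$$
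The set $\mathcal P$ of plateau levels is countable. The image under $u$ of Lebesgue measure on $\Omega_*$ has no atoms.

Let $g=\varphi'(|[u]|)$ on $J_u$ and $g=1$ elsewhere. For a finite vector measure $\mu$ and for $w\in BV(\Omega)$, set
$$R(\mu)=\int_\Omega g\,d|\mu|,\qquad \Gamma(w)=\int_{J_w\setminus J_u}\gamma(|[w]|)\,d\mathcal H^{d-1},\qquad \gamma(t)=t-\varphi(t).$$
We identify $\zeta\in L^1(\Omega;\mathbb R^d)$ with $\zeta\,dx$. The map $R$ is a seminorm, and $R(\zeta)=\|\zeta\|_1$.

**Lemma 1** *For every $w\in BV(\Omega)$,*
$$\Phi(w)-\Phi(u)\le R(Dw)-R(Du)-\Gamma(w).$$

The proof is in Appendix 6.1.

**Definition 2** A field $z\in L^\infty(\Omega;\mathbb R^d)$ with $\operatorname{div}z\in L^\infty(\Omega)$ is a *calibration* if
$$R(Du+D\psi+\zeta)\ge R(Du)+\int z\cdot\zeta-\int\psi\operatorname{div}z \tag{4}$$
for all $\psi\in\mathcal V$ and $\zeta\in L^1(\Omega;\mathbb R^d)$.

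Calibrations form a convex set. Taking $\psi=0$ shows that $|z|\le1$ and $z\cdot\nabla u=|\nabla u|$ a.e.

We shall use the following fact. A continuous convex function on a Banach space has a nonempty subdifferential at each point, and its directional derivative is the support function of that subdifferential [16, Theorem 2.4.9].

**Lemma 2** *There are a calibration $z$ and a function $y\in L^\infty(\Sigma)$ such that*
$$y\in\operatorname{Sign}(Au-v)\ \text{ a.e.},\qquad \beta\operatorname{div}z=A^*y. \tag{5}$$

*Proof.* On $L^1(\Omega;\mathbb R^d)\times L^1(\Sigma)$ define
$$p(\zeta,e)=\inf_{\psi\in\mathcal V}\big\{\beta R(Du+D\psi+\zeta)+\|Au+A\psi+e-v\|_1\big\}.$$
This function is convex and Lipschitz. For $(\zeta,e)=(0,0)$, Lemma 1 shows that $\psi=0$ minimizes the expression in braces among uniformly small $\psi$. By convexity it minimizes it on all of $\mathcal V$.

Let $(\beta z,y)\in\partial p(0,0)$. Then, for all $\psi$, $\zeta$ and $e$,
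$$\beta R(Du+D\psi+\zeta)+\|Au+A\psi+e-v\|_1\ge\beta R(Du)+\|Au-v\|_1+\beta\int z\cdot\zeta+\int_\Sigma ye.$$
The choice $\psi=0$, $\zeta=0$ gives $y\in\operatorname{Sign}(Au-v)$. The choice $e=-A\psi$ gives (4) with $A^*y/\beta$ in place of $\operatorname{div}z$. Taking in addition $\psi\in C_c^\infty(\Omega)$ and $\zeta=-\nabla\psi$ shows that these two functions are equal. $\square$

**Lemma 3** *Let $z$ be a calibration and $\eta\in C_c^1(\Omega)$. If $h$ is the identity, or a nondecreasing $C^1$ function whose derivative has compact support, then*
$$\int\eta g\,d|Dh(u)|=-\int h(u)\operatorname{div}(\eta z). \tag{6}$$
*Moreover, for almost every $t$,*
$$\int\eta g\,d|D1_{E_t}|=-\int_{E_t}\operatorname{div}(\eta z). \tag{7}$$

The proof is in Appendix 6.2.

The next proposition is the key to localization. Related properties of calibrations of the ordinary total variation are studied in [7]. Here the weight $g$ is discontinuous and need not be bounded away from zero, and the proof uses no density estimates.

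**Proposition 1** *Every calibration satisfies $|z|=1$ a.e. on $\Omega_*$. Any two calibrations coincide a.e. on $\Omega_*$.*

*Proof.* The sets $J^k=\{x\in J_u:|[u]|>1/k\}$ have finite $\mathcal H^{d-1}$ measure. Hence almost every $x_0\in\Omega_*$ has the following three properties, where $B_r=B_r(x_0)$:

- it is a density point of $\Omega_*$;
- it is a Lebesgue point of $z$, with value $z_0$;
- $\mathcal H^{d-1}(J^k\cap B_r)=o(r^d)$ for every $k$.

Suppose that $|z_0|<1$, and fix $k$ with $\varphi'(1/k)>|z_0|$. Let $\eta\in C^1_c(B_{2r})$ satisfy $0\le\eta\le1$, $\eta=1$ on $B_r$ and $|\nabla\eta|\le2/r$. Let $f=h(u)$, with $h$ as in Lemma 3 and $0\le h\le1$. By (6),
$$\begin{aligned}
\int\eta g\,d|Df|&=\int\eta\,z_0\cdot dDf-\int f\,(z-z_0)\cdot\nabla\eta-\int f\eta\operatorname{div}z\\
&\le|z_0|\int\eta\,d|Df|+o(r^{d-1}).
\end{aligned}$$
Outside $J^k$ we have $g\ge\varphi'(1/k)$. The jumps of $f$ are at most $1$, so $|Df|(J^k\cap B_{2r})\le\mathcal H^{d-1}(J^k\cap B_{2r})$. It follows that
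$$|Df|(B_r)=o(r^{d-1})\quad\text{uniformly in }h.$$
By the Poincaré inequality, the mean oscillation of $h(u)$ on $B_r$ tends to zero uniformly in $h$.

For small $r$, however, $|\Omega_*\cap B_r|\ge\frac34|B_r|$. The distribution of $u$ on this set has no atoms. So there are $t_1<t_2$ such that each of $\{u\le t_1\}$ and $\{u\ge t_2\}$ fills at least a quarter of $B_r$. Take $h=0$ below $t_1$ and $h=1$ above $t_2$. The mean oscillation of $h(u)$ is then at least $1/4$, a contradiction.

This proves the first claim. The second follows by applying the first to the midpoint of two calibrations. $\square$

### 2.3 Testing a minimizer against its quantizations

Fix $(z,y)$ as in Lemma 2, and put $\Lambda=\|A\|/\beta$, so that $|\operatorname{div}z|\le\Lambda$. The next lemma provides one corrector that linearizes the cost of all bounded gradient perturbations on $\Omega_*$, however fast they oscillate.

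**Lemma 4** *For all $K,\varepsilon>0$ there are $\psi\in\mathcal V$ and $\tau_0>0$ such that, whenever $0<\tau\le\tau_0$ and $\|\zeta\|_\infty\le K$,*
$$R\big(Du+\tau(D\psi+\zeta)\big)+\tau\Lambda\|\psi\|_1\le R(Du)+\tau\Big(\int z\cdot\zeta+2\int_{\Omega\setminus\Omega_*}|\zeta|+\varepsilon\Big). \tag{8}$$

*Proof.* Consider the convex Lipschitz function on $L^1(\Omega;\mathbb R^d)$
$$p(\zeta)=\inf_{\psi\in\mathcal V}\big\{R(Du+D\psi+\zeta)+\Lambda\|\psi\|_1\big\}.$$
By (4), $p(0)=R(Du)$.

We claim that each $z'\in\partial p(0)$ is a calibration. Indeed,
$$R(Du+D\psi+\zeta)+\Lambda\|\psi\|_1\ge R(Du)+\int z'\cdot\zeta$$
for all $\psi$ and $\zeta$. Smooth $\psi$ and $\zeta=-\nabla\psi$ give $|\operatorname{div}z'|\le\Lambda$. For general $(\psi,\zeta)$, apply the inequality to $(\psi-\psi_j,\zeta+\nabla\psi_j)$, where $\psi_j\in C_c^\infty(\Omega)$ and $\psi_j\to\psi$ in $L^1$. The limit is (4) for $z'$.

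Put $M=K^2|\Omega|/\varepsilon$ and $\zeta_0=-Mz1_{\Omega_*}$. By Proposition 1, every $z'\in\partial p(0)$ satisfies $\int z'\cdot\zeta_0=-M|\Omega_*|$. This number is therefore the directional derivative $p'(0;\zeta_0)$. Hence there are $\tau_0>0$ and $\psi\in\mathcal V$ such that
$$R\big(Du+\tau(D\psi+\zeta_0)\big)+\tau\Lambda\|\psi\|_1\le R(Du)+\tau\big(-M|\Omega_*|+\varepsilon/2\big)$$
for $\tau=\tau_0$. By convexity, the same holds for $0<\tau\le\tau_0$.

Replacing $\zeta_0$ by $\zeta$ increases the left side by at most $\tau\|\zeta-\zeta_0\|_1$. On $\Omega_*$, where $|z|=1$,
$$|\zeta-\zeta_0|=|Mz+\zeta|\le M+z\cdot\zeta+\frac{|\zeta|^2}{2M}.$$
Elsewhere, $|\zeta-\zeta_0|=|\zeta|\le z\cdot\zeta+2|\zeta|$. Integration gives (8). $\square$

Define the remainder of the data term by
$$\mathcal D(f)=\|Au+Af-v\|_1-\|Au-v\|_1-\int_\Sigma y\,Af.$$
It is $2\|A\|$-Lipschitz on $L^1(\Omega)$. For $a\in[0,1]$, $\delta>0$ and $\theta\in[0,1]$, put
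$$\sigma_{\delta,\theta}=1_{\Omega_*}\big(a-\operatorname{frac}(u/\delta-\theta)\big),$$
where $\operatorname{frac}$ denotes the fractional part.

**Proposition 2** *For every $a\in[0,1]$ and every $\eta\in C_c^1(\Omega)$ with $0\le\eta\le1$,*
$$\frac{\beta\kappa}{2}\int\eta^2\,d|\widetilde Du|\le\liminf_{\delta\to0}\int_0^1\frac{\mathcal D(\delta\eta\sigma_{\delta,\theta})}{\delta}\,d\theta. \tag{9}$$

*Proof.* Both sides are continuous under uniform convergence of $\eta$, so we may assume that $\eta\le1-\lambda$ for some $\lambda\in(0,1)$. Fix $\varepsilon>0$ and $K>\|\nabla\eta\|_\infty$, and take $\psi$ and $\tau_0$ from Lemma 4. Choose a finite set $T\subset\mathcal P$ with
$$|\{u\notin T\}\setminus\Omega_*|\le\varepsilon.$$

*Step 1: the competitor.* Let $t_k=\delta(k+\theta)$ for $k\in\mathbb Z$. Call a cell $(t_k,t_{k+1}]$ *frozen* if it meets $T$. Define $h(t)=t$ on frozen cells, and $h(t)=t_k+a\delta$ on every other cell $(t_k,t_{k+1}]$. This function is nondecreasing and left continuous. Its derivative $dh$ consists of Lebesgue measure on the frozen cells and of atoms of mass at most $\delta$ at the points $t_k$.

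By the coarea formula, for almost every $\theta$ we have $\sum_k|D1_{E_{t_k}}|(\Omega)<\infty$, and (7) holds at every $t_k$. We consider only such $\theta$. Since
$$h(u)=h(0)+\int\big(1_{E_t}-1_{\{t<0\}}\big)\,dh(t),$$
the function $h(u)$ belongs to $BV(\Omega)$, and $|Dh(u)|\le\int|D1_{E_t}|\,dh(t)$.

Put $s=(h(u)-u)/\delta$. Integrate (7) against $dh$, recall that $\int\operatorname{div}(\eta z)=0$, and subtract (6) for the identity. This gives
$$\int\eta g\,d|Dh(u)|-\int\eta g\,d|Du|\le-\delta\int s\operatorname{div}(\eta z). \tag{10}$$

We have $|s|\le1$, and $s=0$ where $u\in T$. On $\Omega_*$, $s=\sigma_{\delta,\theta}$ a.e. outside the set $\{\operatorname{dist}(u,T)\le\delta\}$. Therefore
$$\|s-\sigma_{\delta,\theta}\|_1\le\varepsilon+o(1)\quad\text{as }\delta\to0,\text{ uniformly in }\theta. \tag{11}$$
The competitor is
$$w=u+\delta\eta s+\delta\psi.$$
It satisfies $w-u\in\mathcal V$ and $\|w-u\|_\infty\le\delta(1+\|\psi\|_\infty)$. Hence $\mathcal F(w)\ge\mathcal F(u)$ for small $\delta$.

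*Step 2: the cost.* Write
$$Dw=(1-\lambda-\eta)Du+\eta\,Dh(u)+\lambda\Big(Du+\frac\delta\lambda(D\psi+s\nabla\eta)\Big).$$
For $\delta\le\lambda\tau_0$, apply (10) to the first two terms and Lemma 4, with $\zeta=s\nabla\eta$, to the third. The terms containing $s\,z\cdot\nabla\eta$ cancel, and we obtain
$$R(Dw)+\delta\Lambda\|\psi\|_1\le R(Du)-\delta\int\eta s\operatorname{div}z+\delta(2K+1)\varepsilon.$$
Also,
$$\|Aw-v\|_1\le\|Au+\delta A(\eta s)-v\|_1+\beta\delta\Lambda\|\psi\|_1.$$
Combine these bounds with Lemma 1, (5), (11) and $\mathcal F(w)\ge\mathcal F(u)$. The result is
$$\beta\,\Gamma(w)\le\mathcal D(\delta\eta\sigma_{\delta,\theta})+\delta\big(C\varepsilon+o(1)\big), \tag{12}$$
uniformly in $\theta$, with $C$ independent of $\varepsilon$.

*Step 3: the gain.* Let $S_u$ be the approximate discontinuity set of $u$, and let $S_k=\partial^*E_{t_k}\setminus S_u$. At a point of $S_k$ the approximate limit of $u$ is $t_k$, so the sets $S_k$ are disjoint.

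Suppose that $\operatorname{dist}(t_k,T)>\delta$. Neither cell adjacent to $t_k$ is frozen, so $h(u)$ jumps by $\delta$ across $S_k$. Thus $w$ jumps by $\delta(\eta+[\psi])$ at $\mathcal H^{d-1}$-almost every point of $S_k$, where $[\psi]$ is the difference of the traces of $\psi$.

The function $\gamma(|\cdot|)$ is convex and $0\le\gamma'(t)\le\kappa t$. With $\kappa_\delta=\min_{[0,\delta]}(-\varphi'')$, it follows that
$$\gamma\big(\delta|\eta+[\psi]|\big)\ge\gamma(\delta\eta)-\kappa\delta^2|[\psi]|\ge\frac{\kappa_\delta}2\delta^2\eta^2-\kappa\delta^2|[\psi]|.$$
Consequently,
$$\Gamma(w)\ge\frac{\kappa_\delta}2\,\delta^2\sum_{k:\ \operatorname{dist}(t_k,T)>\delta}\ \int_{S_k}\eta^2\,d\mathcal H^{d-1}-\kappa\delta^2|D\psi|(\Omega).$$
Integrate the right side over $\theta\in[0,1]$ and divide by $\delta$. By the coarea formula, the result converges as $\delta\to0$ to
$$\frac\kappa2\int_{\mathbb R}\int_{\partial^*E_t\setminus S_u}\eta^2\,d\mathcal H^{d-1}\,dt=\frac\kappa2\int\eta^2\,d|\widetilde Du|.$$
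Inserting this in (12) and letting $\varepsilon\to0$ proves (9). $\square$

### 2.4 The exact fitting law

We now take the data term $\int_\Omega m|u-v|$, where $m\in L^\infty(\Omega)$, $m\ge0$ and $v\in L^1(\Omega)$. Denoising corresponds to $m=1$, and inpainting to an indicator function $m$. In the notation of H2, $\Sigma=(\Omega,m\,dx)$ and $A^*y=my$.

**Theorem 1** *Assume H1, and let $u$ be a local minimizer of $\int m|u-v|+\beta\Phi(u)$. Then $D^cu=0$. Moreover, there are a calibration $z$ and a function $y\in\operatorname{Sign}(u-v)$ with $\beta\operatorname{div}z=my$ such that*
$$2\beta\kappa\,|\nabla u|\le m\,(1-y^2)\quad\text{a.e. in }\Omega. \tag{13}$$
*In particular, at almost every point one of the following holds:*

(i) $\nabla u=0$;

(ii) $u=v$ *and* $0<|\nabla u|\le m/(2\beta\kappa)$.

*Proof.* Take $(z,y)$ from Lemma 2, and extend $y$ to $\{m=0\}$ by any measurable selection of $\operatorname{Sign}(u-v)$. For $|f|\le1$, the integrand of $\mathcal D(\delta f)/\delta$ vanishes where $|u-v|>\delta$. It equals $m(|f|-yf)$ where $u=v$. It is at most $2m$ on the remaining set $\{0<|u-v|\le\delta\}$, whose measure tends to zero.

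For fixed $x$, the number $\operatorname{frac}(u(x)/\delta-\theta)$ is uniformly distributed on $[0,1]$ as $\theta$ varies. With $b=a-\frac12$,
$$\int_0^1\big(|a-t|-y(a-t)\big)\,dt=\frac14+b^2-by\ge0.$$
Proposition 2 therefore gives
$$\frac{\beta\kappa}2\int\eta^2\,d|\widetilde Du|\le\int_{\{u=v\}}\eta\,m\Big(\frac14+b^2-by\Big)\,dx.$$

Let $\eta$ increase to the indicator of an open set, and use outer regularity. We obtain the inequality of measures
$$\frac{\beta\kappa}2|\widetilde Du|\le1_{\{u=v\}}\,m\Big(\frac14+b^2-by\Big)\,dx$$
for every $b\in[-\frac12,\frac12]$. Hence $D^cu=0$. The inequality between the densities holds outside one null set for all rational $b$. At each remaining point let $b$ tend to $y/2$. The bracket tends to $(1-y^2)/4$, which proves (13). $\square$

The approximate gradients of two $BV$ functions agree a.e. on the set where the functions agree [2, Proposition 3.73]. This gives the following consequence.

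**Corollary 1** *Let $m=1$ and let $u$ be a local minimizer.*

(i) *If $v\in BV(\Omega)$, then $\nabla u=1_{\{u=v\}}\nabla v$ a.e., and $u\ne v$ a.e. on $\{2\beta\kappa|\nabla v|>1\}$.*

(ii) *If $v$ takes countably many values, then $u$ is a pure jump function.*

**Remark 1** For the potential $\alpha t/(1+\alpha t)$ preferred in [15], with its original parameter $\beta$, the slope threshold is $1/(4\beta\alpha^2)$.

**Remark 2** The alternative in Theorem 1 fails for $L^1$-TV. On $(-\beta/2,\beta/2)^2$ take $u=x_2+\sqrt{\beta^2-x_1^2}$ and $v=u+1$. The field $z=\nabla u/|\nabla u|$ satisfies $\beta\operatorname{div}z=-1$. Hence $u$ minimizes the $L^1$-TV cost under compactly supported perturbations, although $u\ne v$ and $\nabla u\neq0$ everywhere.

## 3 Images That Are Fitted Exactly

We now show that (13) cannot be improved. In this section $A=I$, and the data are piecewise smooth in the following sense.

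**H3** A $C^1$ hypersurface $J$, possibly empty, divides $\Omega$ into finitely many Lipschitz domains $\Omega_i$, with different domains on its two sides. The outer unit normal of $\Omega_i$ along $J$ extends to a field $n_i\in C^1(\overline\Omega_i;\mathbb R^d)$. The function $v$ is Lipschitz on each $\Omega_i$. On $J$ one has $[v]=v^+-v^-\ge s_0>0$, where the normal $\nu$ points to the $+$ side.

**Theorem 2** *Assume H1 and H3. Let $z$ be of class $C^1$ on each $\overline\Omega_i$, with*
$$|z|\le1,\qquad z\cdot\nabla v=|\nabla v|\ \text{ a.e.},\qquad z^\pm\cdot\nu=\varphi'([v])\ \text{ on }J. \tag{14}$$
*Put $y=\beta\operatorname{div}z$.*

(i) *If $\operatorname{ess\,sup}\,(2\beta\kappa|\nabla v|+y^2)<1$, there are $c,\varepsilon_0>0$ such that*
$$\mathcal F(v+\psi)\ge\mathcal F(v)+c\|\psi\|_1\quad\text{for all }\psi\in\mathcal V\text{ with }\|\psi\|_\infty\le\varepsilon_0.$$

(ii) *If $J=\emptyset$, $z$ is tangent to $\partial\Omega$, and $2\beta\kappa|\nabla v|+|y|\le1$ a.e., then $v$ is a global minimizer of $\mathcal F$ on $BV(\Omega)$.*

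*Proof.* We use the calibration method of [1]. On $\overline\Omega_i$, let $b$ be a $C^1$ function with $|b|<1$. Writing $t_\pm=\max(\pm t,0)$, set
$$\rho(x,t)=\Big(1-\frac{2\kappa t_+}{1+b(x)}-\frac{2\kappa t_-}{1-b(x)}\Big)_+.$$
As a function of $t$, this is a triangle of height $1$ and base $1/\kappa$. Its integral over any interval of length $\ell$ is therefore at most
$$\int_0^\ell(1-\kappa t)_+\,dt\le\varphi(\ell).$$

Suppose that a field $X(x,t)$ satisfies $|X|\le\rho$ for $t$ in an interval containing $0$ and the values of $\psi$. Suppose also that $Y(x,t)=\int_0^tX(x,t')\,dt'$ is $C^1$ with bounded derivatives there. Then
$$|X|\le1,\qquad |Y(x,t_2)-Y(x,t_1)|\le\varphi(|t_2-t_1|).$$
Apply the chain rule [2, Theorem 3.96] and the Gauss–Green formula to $Y(x,\psi(x))$. With $n$ the outer normal, they give
$$\Phi(v+\psi;\Omega_i)\ge\int_{\Omega_i}\big(X\cdot\nabla v-\operatorname{div}_xY\big)(x,\psi)\,dx+\int_{\partial\Omega_i}Y(x,\psi)\cdot n\,d\mathcal H^{d-1}. \tag{15}$$

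For (ii), take $b=0$ and $X=\rho z$. The boundary term vanishes. Since $1-\rho\le2\kappa|t|$ and $\beta|\operatorname{div}_xY|\le|y||t|$,
$$\mathcal F(v+\psi)-\mathcal F(v)\ge\int|\psi|\big(1-2\beta\kappa|\nabla v|-|y|\big)\ge0.$$

For (i), consider the two quantities
$$c_\pm=1\mp y-\frac{2\beta\kappa|\nabla v|}{1\pm b}.$$
For $b=y$ they equal $(1-y^2-2\beta\kappa|\nabla v|)/(1\pm y)$, which is bounded below by a positive constant. Since $y$ is continuous on $\overline\Omega_i$, we can choose a $C^1$ function $b$ so close to $y$ that $c_\pm\ge3c$ a.e., for some $c>0$.

Choose $e>0$ with $\beta e\|\nabla v\|_\infty\le c$. For a constant $K>0$ to be fixed below, put
$$r=\rho\,(1-e|t|),\qquad N=n_i-(z\cdot n_i)z,\qquad X=rz+KtN.$$
We have $N\cdot z=(z\cdot n_i)(1-|z|^2)$. Hence, once $2K|t||n_i|\le r$,
$$|X|^2\le r^2+K^2t^2|N|^2.$$
The right side is at most $\rho^2$ for small $|t|$, so (15) applies when $\varepsilon_0$ is small. Also $X\cdot\nabla v=r|\nabla v|$, because $|z|=1$ where $\nabla v\ne0$. The primitive is
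$$Y=Pz+\tfrac K2t^2N,\qquad |P-t|+|\nabla_xP|\le C_1t^2,$$
where $P=\int_0^tr$ and $C_1$ does not depend on $K$.

Consider first the terms on $J$. There $N\cdot n_i=1-\varphi'([v])^2\ge c_0$, where $c_0=1-\varphi'(s_0)^2>0$. For $2\varepsilon_0<s_0$, the jump energy of $v+\psi$ on $J$ has density
$$\varphi([v]+[\psi])\ge\varphi([v])+\varphi'([v])[\psi]-\tfrac\kappa2[\psi]^2.$$
By (14), the two boundary terms from (15) add at least
$$-\varphi'([v])[\psi]+\big(\tfrac12Kc_0-C_1\big)\big((\psi^+)^2+(\psi^-)^2\big).$$
Fix $K$ with $Kc_0/2\ge C_1+\kappa$. The sum is then at least $\varphi([v])$. There is no contribution from $\partial\Omega$, since $\psi\in\mathcal V$.

It remains to collect the volume terms. We have $\beta\operatorname{div}_xY=yt+O(t^2)$ and $1-r\le1-\rho+e|t|$. Therefore
$$\mathcal F(v+\psi)-\mathcal F(v)\ge\int\big(c_+\psi_++c_-\psi_--c|\psi|-C\psi^2\big)\ge c\|\psi\|_1$$
as soon as $C\varepsilon_0\le c$. $\square$

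For data without critical points the dual field is explicit. Theorems 1 and 2 then characterize exact fitting, up to the case of equality.

**Corollary 2** *Assume H1 and H3, and let $v$ be of class $C^2$ with $\nabla v\ne0$ on each $\overline\Omega_i$. Put*
$$z=\frac{\nabla v}{|\nabla v|},\qquad H=\operatorname{div}z,\qquad Q=\sup_{\Omega\setminus J}\big(2\beta\kappa|\nabla v|+\beta^2H^2\big).$$
*If $v$ is a local minimizer, then $z^\pm\cdot\nu=\varphi'([v])$ on $J$ and $Q\le1$. Conversely, if this edge condition holds and $Q<1$, then $v$ is a strict local minimizer.*

*Proof.* If $v$ is a local minimizer, each of its calibrations equals $z$ a.e. Theorem 1 gives $Q\le1$. Boundedness of the distributional divergence gives $z^+\cdot\nu=z^-\cdot\nu$. Integrating by parts in (6), with $h$ the identity, yields
$$\int_J\eta\,\varphi'([v])[v]\,d\mathcal H^{d-1}=\int_J\eta\,[v]\,z\cdot\nu\,d\mathcal H^{d-1}$$
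for all $\eta\in C_c^1(\Omega)$. This is the edge condition. The converse is Theorem 2(i). $\square$

**Example 3** Let $\Omega=(-L,L)^d$ and $v(x)=c\max(-\ell,\min(x_1,\ell))$, with $c,\ell>0$ and $L-\ell>\beta$. Take $z=z_1(x_1)e_1$, where $z_1\in C^1$ has values in $[0,1]$, equals $1$ on $[-\ell,\ell]$, vanishes at $\pm L$, and satisfies $\beta|z_1'|\le1$.

If $2\beta\kappa c\le1$, Theorem 2(ii) shows that $v$ is a global minimizer. If $2\beta\kappa c>1$, Corollary 1 shows that every local minimizer fits the ramp only on a null set. The transition is abrupt and does not depend on the length of the ramp.

## 4 Indirect Observations

### 4.1 Blurred and tomographic data

Ramps survive in Theorem 1 because the data term detects arbitrarily fine oscillations. A smoothing operator removes this protection.

**Theorem 3** *Assume H1 and H2, and suppose that $A$ is compact from $L^2(\Omega)$ to $L^1(\Sigma)$. Then, for every $\beta>0$ and all data $v$, every local minimizer of (1) is a pure jump function.*

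The assumption holds for convolution with an integrable kernel, for the Radon transform when $d\ge2$, and for finitely many measurements against bounded functions.

*Proof.* Use Proposition 2 with $a=\frac12$. Since $\mathcal D(\delta f)\le2\delta\|Af\|_1$, it suffices to show that, for each admissible $\eta$,
$$\liminf_{\delta\to0}\int_0^1\|A(\eta\sigma_{\delta,\theta})\|_1\,d\theta=0. \tag{16}$$
Let $S(t)=\frac12-\operatorname{frac}(t)$ and $W(t)=\int_0^1S(t-\theta)S(-\theta)\,d\theta$. The function $W$ is bounded and periodic, with mean zero. For $f\in L^2(\Omega)$,
$$\int_0^1\langle f,\eta\sigma_{\delta,\theta}\rangle^2\,d\theta=\iint_{\Omega_*\times\Omega_*}(f\eta)(x)\,(f\eta)(x')\,W\Big(\frac{u(x)-u(x')}\delta\Big)\,dx\,dx'.$$
For almost every pair in $\Omega_*\times\Omega_*$ one has $u(x)\ne u(x')$. By dominated convergence, the average of this expression over $1/\delta\in[N,2N]$ tends to zero as $N\to\infty$.

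The adjoint of $A:L^2(\Omega)\to L^1(\Sigma)$ is compact. So for each $\varepsilon>0$ there are finitely many $f_j\in L^2(\Omega)$ such that
$$\|Af\|_1\le\varepsilon\|f\|_2+\max_j|\langle f_j,f\rangle|\quad\text{for all }f\in L^2(\Omega).$$
Hence the average of the integral in (16) over $1/\delta\in[N,2N]$ also tends to zero. This proves (16). $\square$

### 4.2 Finitely many measurements

Let $Au=\big(\int a_iu\big)_{i=1}^q$ with $a_i\in L^\infty(\Omega)$. Real and imaginary parts of Fourier samples are an example. For the convex total variation, representer theorems provide *some* minimizer with few gray levels [4, 6]. For (1) the conclusion holds for all local minimizers with free boundary values, and only the exactly fitted measurements count. This is the isotropic counterpart of [15, Theorem 1], and the last step of the proof is the concavity argument of that paper.

**Theorem 4** *Assume H1. Let $u\in BV(\Omega)$ satisfy $\mathcal F(u)\le\mathcal F(u+\psi)$ for all $\psi\in BV(\Omega)$ with $\|\psi\|_\infty$ small enough. Put $I_0=\{i:\int a_iu=v[i]\}$. Then*
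$$u=\sum_{k=1}^Nc_k1_{U_k},\qquad N\le\#I_0+1,$$
*where the $c_k$ are distinct and the $U_k$ partition $\Omega$ into sets of positive measure and finite perimeter.*

*If $\int a_i\ne0$ for some $i\in I_0$, then $N\le\#I_0$, and $(c_k)$ is the unique solution of*
$$\sum_{k=1}^N\Big(\int_{U_k}a_i\Big)c_k=v[i],\qquad i\in I_0.$$

*Proof.* By Theorem 3, $\widetilde Du=0$. Let $V\subset BV(\Omega)$ be the vector space of functions $h(u)$, where $h\in C^1(\mathbb R)$ and both $h$ and $h'$ are bounded.

Suppose that $f=h(u)\in V$ satisfies $\int a_if=0$ for all $i\in I_0$. For small $|t|$, the data term of $\mathcal F(u+tf)$ is affine in $t$. By the chain rule $\widetilde Df=0$, and
$$\Phi(u+tf)=\int_{J_u}\varphi\big((1+t\omega)|[u]|\big)\,d\mathcal H^{d-1},\qquad\omega=\frac{h(u^+)-h(u^-)}{u^+-u^-}.$$
Unless $\omega=0$ at $\mathcal H^{d-1}$-almost every point of $J_u$, this is strictly concave in $t$, which contradicts local minimality. Thus $Df=0$, and $f$ is constant.

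The kernel of the map $V\to\mathbb R^{I_0}$, $f\mapsto(\int a_if)_{i\in I_0}$, therefore contains only constants. So $\dim V\le\#I_0+1$. Under the additional assumption the map is injective, and $\dim V\le\#I_0$.

Any $N$ distinct points in the essential range of $u$ give $N$ independent elements of $V$, by means of disjoint bump functions $h$. Hence this range is finite, and $V$ is spanned by the indicators of the level sets $U_k$. All claims follow. $\square$

## 5 Concluding Remarks

In the continuum, the exact fitting property of $\ell_1$ data terms with concave regularization holds for the isotropic gradient in every dimension. It comes with a sharp law: an exactly fitted ramp must satisfy (3). When the image is seen through a compact operator, no ramp survives.

The results have the following limits. They concern scalar images and the functional (1), and we make no claim about its isotropic finite difference versions. Theorems 1 and 3 assert that a gradient vanishes, and do not bound the number of gray levels. Such a bound is proved only for finitely many measurements. Finally, Theorem 2 requires a piecewise $C^1$ dual field, and Corollary 2 leaves the case $Q=1$ undecided.

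## 6 Appendix

### 6.1 Proof of Lemma 1

The measure $\widetilde Dw$ vanishes on $J_u$, which is $\sigma$-finite for $\mathcal H^{d-1}$. Set $[w]=0$ on $J_u\setminus J_w$. By concavity,
$$\varphi(|[w]|)-\varphi(|[u]|)\le g\,\big(|[w]|-|[u]|\big)\quad\text{on }J_u.$$
On $\Omega\setminus J_u$ we have $g=1$. There the contribution of $u$ to $\Phi$ is $|Du|(\Omega\setminus J_u)$, and that of $w$ is $|Dw|(\Omega\setminus J_u)-\Gamma(w)$. Adding the two parts proves the lemma. $\square$

### 6.2 Proof of Lemma 3

Let $h$ be nondecreasing with $h'\in C_c(\mathbb R)$. By the chain rule, $Dh(u)=\omega\,Du$ for a bounded Borel function $\omega\ge0$. Use (4) with
$$\psi=\tau\eta h(u),\qquad \zeta=-\tau h(u)\nabla\eta.$$
Then $Du+D\psi+\zeta=(1+\tau\eta\omega)Du$. For small $|\tau|$ we obtain
$$\tau\int\eta g\,d|Dh(u)|\ge-\tau\int h(u)\operatorname{div}(\eta z).$$
Both signs of $\tau$ are allowed, so (6) holds for this $h$.

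The coarea formula [2, Theorem 3.40] gives $|Dh(u)|=\int h'(t)\,|D1_{E_t}|\,dt$. Since $\int\operatorname{div}(\eta z)=0$, Fubini's theorem turns (6) into
$$\int_{\mathbb R}h'(t)\Big(\int\eta g\,d|D1_{E_t}|+\int_{E_t}\operatorname{div}(\eta z)\Big)dt=0.$$
The nonnegative function $h'\in C_c(\mathbb R)$ is arbitrary, so (7) holds for almost every $t$. Integrating (7) over $\mathbb R$ gives (6) for the identity. $\square$

## References

[1] G. Alberti, G. Bouchitté and G. Dal Maso, *The calibration method for the Mumford–Shah functional and free-discontinuity problems*, Calc. Var. Partial Differential Equations, 16 (2003), pp. 299–333.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.

[4] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss, *On representer theorems and convex regularization*, SIAM J. Optim., 29 (2019), pp. 1260–1281.

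[5] A. Braides, G. Dal Maso and A. Garroni, *Variational formulation of softening phenomena in fracture mechanics: the one-dimensional case*, Arch. Ration. Mech. Anal., 146 (1999), pp. 23–58.

[6] K. Bredies and M. Carioni, *Sparsity of solutions for variational inverse problems with finite-dimensional data*, Calc. Var. Partial Differential Equations, 59 (2020), article 14.

[7] A. Chambolle, M. Goldman and M. Novaga, *Fine properties of the subdifferential for a class of one-homogeneous functionals*, Adv. Calc. Var., 8 (2015), pp. 31–42.

[8] T. Chan and S. Esedoglu, *Aspects of total variation regularized $L^1$ function approximation*, SIAM J. Appl. Math., 65 (2005), pp. 1817–1837.

[9] G. Dal Maso and A. Garroni, *Gradient bounds for minimizers of free discontinuity problems related to cohesive zone models in fracture mechanics*, Calc. Var. Partial Differential Equations, 31 (2008), pp. 137–145.

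[10] V. Duval, J.-F. Aujol and Y. Gousseau, *The TVL1 model: a geometric point of view*, Multiscale Model. Simul., 8 (2009), pp. 154–189.

[11] Y. Giga, A. Kubo, H. Kuroda, J. Okamoto and K. Sakakibara, *On segmentation by total variation type energies of Kobayashi–Warren–Carter type with fidelity*, arXiv:2408.04228.

[12] Y. Giga, A. Kubo, H. Kuroda and K. Sakakibara, *Segmentation of monotone data by Kobayashi–Warren–Carter type total variation energies*, arXiv:2603.28078.

[13] R. M. Gray and T. G. Stockham, *Dithered quantizers*, IEEE Trans. Inform. Theory, 39 (1993), pp. 805–812.

[14] M. Nikolova, *Minimizers of cost-functions involving nonsmooth data-fidelity terms. Application to the processing of outliers*, SIAM J. Numer. Anal., 40 (2002), pp. 965–994.

[15] M. Nikolova, M. K. Ng and C.-P. Tam, *On $\ell_1$ data fitting and concave regularization for image recovery*, SIAM J. Sci. Comput., 35 (2013), pp. A397–A430. Statement numbers refer to the version of March 15, 2012.

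[16] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
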